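# Between Kantorovich and Chebyshev: Exact Large-Batch Rates for StoPS and GraDS on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On consistent linear systems, the stochastic Polyak step StoPS of Horváth, Mishchenko and Richtárik is guaranteed to converge about as fast as gradient descent. We determine how much faster it is. For independent rows with a regular continuous law, we compute the large-batch limits of its almost sure rate and of the distribution of its step sizes. The limiting rate is the same from every starting point and strictly better than the worst-case rate with exact gradients. For Gaussian and other elliptical rows it is an explicit function of the spectrum. It always lies between the Kantorovich rate $\frac{\kappa-1}{\kappa+1}$ and the Chebyshev rate $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, and it equals the latter exactly when there are two unknowns. The gain over tuned gradient descent can be large only when one eigenvalue dominates. The analysis also covers normalized rows, where StoPS coincides with the gradient diversity method GraDS. There we give an example in which minibatch noise alone replaces $\kappa$ by $\sqrt\kappa$.

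## 1 Introduction

We study the solution of a consistent linear system from randomly sampled equations, written as

$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E\left[\tfrac12\big(a^\top(x-x^\star)\big)^2\right].\tag{1}$$

A sample reveals a row $a$ and the right-hand side $a^\top x^\star$. Let $L$ and $\mu$ be the extreme eigenvalues of $H=\mathbb E[aa^\top]$, and let $\kappa=L/\mu$. At each iteration, the method we analyze draws fresh rows $a_1,\dots,a_n$, computes the residuals $r_i=a_i^\top(x^k-x^\star)$, and sets

$$x^{k+1}=x^k-\gamma^kg^k,\qquad g^k=\frac1n\sum_{i=1}^n r_ia_i,\qquad \gamma^k=\frac{\frac1n\sum_{i=1}^n r_i^2}{\|g^k\|^2}.\tag{2}$$

This is StoPS (Horváth et al., 2022), which on (1) is the stochastic Polyak step of Loizou et al. (2021) with parameter $c=1/2$. For rows of unit norm it is also GraDS, and it belongs to the family of extrapolated block Kaczmarz methods (Necoara, 2019).

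Horváth et al. prove that the mean squared error contracts by $1-\mu\gamma^{\min}$, where $\gamma^{\min}\le1/L$ is the smallest possible step. Necoara's bound has the same form, with the step determined by the least smooth batch. Neither gives fewer than order $\kappa$ iterations per digit of accuracy. Horváth et al. also show that the full-batch step is at least $1/L$, and they plot the *improvement factor* $L\gamma^k$. Their theory does not say how large this factor is.

With exact gradients, (2) is the classical minimal error method. Its worst-case rate is $\frac{\kappa-1}{\kappa+1}$ (Barré et al., 2020; He et al., 2025). Like steepest descent, it settles into a zigzag between two directions (Akaike, 1959; Pronzato et al., 2006). These zigzags form a one-parameter family, and each has its own rate. Which one is reached depends on the starting point in a way that Pronzato et al. describe as difficult to predict. He et al. observe that the worst zigzag is not linearly unstable, so the method may remain trapped on it.

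## 2 Contributions

We show that sampling noise, however small, makes the method wander through the family of zigzags, and we find the fraction of time it spends on each.

- **Chebyshev rate in the plane.** For elliptical rows and $d=2$, we compute the rate for every batch size. For Gaussian rows it approaches the Chebyshev rate exponentially fast in $n$ (Theorem 1).
- **Exact limit in every dimension.** For $d\ge3$, we compute the limits of the rate and of the step size distribution as $n\to\infty$ (Theorem 2). To our knowledge, neither was known for any minibatch Polyak method.
- **Limits on improvement.** For elliptical rows, the limit never beats the Chebyshev rate. We also determine its order, up to absolute constants, for every spectrum with simple extreme eigenvalues (Theorem 3). Theorem 4 is a finite-horizon counterpart.
- **Normalized rows.** We construct systems on which StoPS and GraDS have exponent $O(1/\kappa)$ with batch size one, and with exact gradients from the worst start. For all large finite batch sizes the exponent has order $1/\sqrt\kappa$ (Proposition 5).

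## 3 Notations and Assumptions

**Assumption 1 (Regular rows).** We have $a=Sz$ for an invertible matrix $S$. The law of $z$ has a density, bounded above and away from zero, with respect to a rotation-invariant law $P_0$. Under $P_0$, both $\|z\|^{-1}$ and $e^{c\|z\|^2}$ are integrable for some $c>0$.

We call the rows **elliptical** if $z\sim P_0$. The whitened row $\omega=H^{-1/2}a$ is then rotation invariant. Examples are Gaussian rows and rows uniform in an ellipsoid. The latter are bounded, so they meet all the assumptions of Horváth et al. Assumption 1 also covers unit rows whose density on the sphere is bounded above and away from zero.

**Assumption 2 (Simple extreme eigenvalues).** We have $d\ge2$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ in decreasing order. The eigenvalues $L=\lambda_1$ and $\mu=\lambda_d$ are simple.

Diagonality is only a choice of basis. Both assumptions are in force throughout. Our $L$ is the constant $L_f$ of Horváth et al.

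**Definition 1 (Exponent and step law).** Section A.1 shows that for each $n$ there are a number $\Lambda_n$ and a law $\Pi_n$ with the following property. From every $x^0\ne x^\star$, almost surely,

$$-\frac1k\log\|x^k-x^\star\|\to\Lambda_n,\qquad \frac1k\sum_{t<k}\delta_{1/\gamma^t}\to\Pi_n\ \text{ weakly}.$$

We compare $\Lambda_n$ with the Kantorovich and Chebyshev exponents

$$\Lambda_K=\log\frac{\kappa+1}{\kappa-1},\qquad \Lambda_C=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

The first is also the exponent of gradient descent with the best constant step.

**Definition 2 (Zigzags).** Put $\Delta=L-\mu$ and $W(t)=(L-t)(t-\mu)$. For an angle $\theta$, let

$$u_\theta=\sin\theta\,e_1+\cos\theta\,e_d,\qquad \alpha_\theta=\mu+\Delta\sin^2\theta,\qquad w_\theta=W(\alpha_\theta)=\tfrac{\Delta^2}4\sin^22\theta.$$

A bar denotes evaluation at $\theta+\pi/2$, so that $\bar\alpha_\theta=L+\mu-\alpha_\theta$. A prime denotes $\partial_\theta$. We often drop the subscript $\theta$.

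If $H^{1/2}(x^0-x^\star)$ is parallel to $u_\theta$ and $w_\theta>0$, the exact-gradient method alternates between the steps $1/\alpha$ and $1/\bar\alpha$. Its exponent is

$$R(w)=\tfrac12\log\left(1+L\mu/w\right).$$

The index $j$ always ranges over $2,\dots,d-1$. For $d\ge3$, put

$$W_j=W(\lambda_j),\qquad w_\star=\tfrac12\max_jW_j,\qquad F^2=\sum_j\lambda_j^2,\qquad I=\{\theta\in(0,\tfrac\pi2):w_\theta>w_\star\}.$$

The interval $I$ is the stability interval of Akaike (1959) and Pronzato et al. (2006, Theorem 5), written in terms of $\theta$.

## 4 Exact Rates for Adaptive Steps on Linear Systems

We state the results here and prove them in the supplementary materials.

### 4.1 Two Unknowns: The Chebyshev Rate

**Theorem 1.** *Let $d=2$ and let the rows be elliptical. Let $\phi$ be the angle between a fixed unit vector $u$ and $\sum_{i\le n}\langle\omega_i,u\rangle\omega_i$. For every $n\ge1$,*

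$$\Lambda_n=\Lambda_C-\mathbb E\left[\operatorname{arcosh}\max\left\{1,\tfrac{\kappa+1}{\kappa-1}|\sin\phi|\right\}\right].$$

*In particular, $\Lambda_n\le\Lambda_C$ and $\Lambda_n\to\Lambda_C$. For Gaussian rows,*

$$\Lambda_n\ge\left(1-\Big(\frac{2\sqrt\kappa}{\kappa+1}\Big)^n\right)\Lambda_C.$$

For Gaussian rows with $\kappa=10^4$ and any $n\ge2$, the exponent is within $0.04\%$ of $\Lambda_C$, which is about $100\Lambda_K$. With exact gradients, the exponent can be any number in $[\Lambda_K,\infty)$, depending on the start. Noise averages over all of these outcomes, including the favourable ones.

The Chebyshev rate is known to result from drawing inverse step sizes from the arcsine law on $[\mu,L]$ (Pronzato and Zhigljavsky, 2011; Kalousek, 2017; Altschuler and Parrilo, 2024). Random relaxation has also been used to break zigzags (Raydan and Svaiter, 2002). Those methods are designed for the purpose. Method (2) has no parameters, and its limiting step law is the arcsine law because of minibatch sampling alone.

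### 4.2 Higher Dimensions: The Large-Batch Limit

The limit depends on the rows through $H$ and the fourth moments of $\omega$. With $X=\langle\omega,u_\theta\rangle$ and $Y=\langle\omega,u_{\theta+\pi/2}\rangle$, define

$$D(\theta)=\mathbb E[X^2Y^2],\qquad \sigma_j(\theta)=\mathbb E[X^2\omega_j^2].$$

Here $\omega_j$ is the $j$th coordinate of $\omega$. These are positive trigonometric polynomials. For $\theta\in I$, let

$$B(\theta)=\frac2{\alpha'}\sum_j\left[\lambda_j(\sigma_j-\bar\sigma_j)+\lambda_j^2\,\frac{(\lambda_j-\alpha)\bar\sigma_j-(\lambda_j-\bar\alpha)\sigma_j}{2w-W_j}\right].$$

**Theorem 2.** *Let $d\ge3$. The function*

$$p(\theta)\ \propto\ D(\theta)^{-1/2}\exp\int_{\pi/4}^\theta\frac{B(t)}{D(t)}\,dt\tag{3}$$

*can be normalized to a probability density on $I$. As $n\to\infty$,*

$$\Lambda_n\to\Lambda_\infty:=\int_IR(w_\theta)\,p(\theta)\,d\theta.$$

*Moreover, $\Pi_n$ converges weakly to the law $\Pi_\infty$ of a fair choice between $\alpha_\theta$ and $\bar\alpha_\theta$, where $\theta\sim p$. For elliptical rows, this law on $(\mu,L)$ is*

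$$\Pi_\infty(d\alpha)\ \propto\ \frac{d\alpha}{\sqrt{W(\alpha)}}\ \prod_{j=2}^{d-1}\left(1-\frac{W(\lambda_j)}{2W(\alpha)}\right)_+^{\lambda_j^2/(2W(\lambda_j))}.\tag{4}$$

Thus the improvement factor $L\gamma^k$ has the limiting distribution of $L/\alpha$ under $\Pi_\infty$. In (4), the first factor is the arcsine law, and every intermediate eigenvalue contributes a factor that suppresses the longest and shortest steps.

The proof has two parts. The first shows that the method spends almost all of its time near the stable zigzags. The second identifies the slow motion along them. Noise in the two extreme coordinates makes $\theta$ diffuse. Noise in each other coordinate keeps its square at order $1/n$, which produces a drift in $\theta$ of the same order as the diffusion.

Noise-induced drift along a manifold is familiar from Katzenberger (1991) and Li et al. (2022). We extract it by the perturbed test function method (Kushner, 1984). The additional difficulty here is that the family of zigzags loses stability at the ends of $I$, while the dynamics is singular at the eigenvectors.

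### 4.3 How Far the Rate Can Be Improved

**Theorem 3.** *Let $d\ge3$ and let the rows be elliptical. Then:*

1. $\Lambda_K<\Lambda_\infty<\Lambda_C$.
2. $\Lambda_\infty\le\left(1+\dfrac{\Delta^2}{2F^2}\right)\Lambda_K$.
3. *For $\kappa\ge2$, up to absolute constants,*
$$\Lambda_\infty\asymp\frac{\mu}{\min\left\{L,\ \sqrt{L\lambda_2+F^2}\right\}}.$$

At best, then, the method replaces the largest eigenvalue by the geometric mean of the two largest. If $\lambda_2$ or $F$ is comparable to $L$, order $\kappa$ iterations are necessary from *every* starting point. This strengthens the worst-case example of He et al. (2025), which uses a specially chosen start.

By Fatou's lemma and Jensen's inequality,
$$\liminf_k\big(\mathbb E\|x^k-x^\star\|^2\big)^{1/(2k)}\ge e^{-\Lambda_n}.$$
The upper bounds on the exponent therefore constrain mean-square guarantees too. Conversely, the geometric mean is attained in mean square for each fixed batch size.

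**Theorem 4.** *For elliptical rows, $d\ge2$ and $n\ge1$, there is $c>0$, depending only on $n$ and the law of $\omega$, such that for all $k$,*

$$\mathbb E\|x^{2k}-x^\star\|^2\le\left(1-\frac{c\,\mu}{\sqrt{L\lambda_2}}\right)^k\|x^0-x^\star\|^2.$$

## 5 Examples

### 5.1 Evenly Spread Spectra

Take elliptical rows with eigenvalues equally spaced in $[\mu,L]$. Then
$$F^2\ge\Delta^2\,\frac{(d-2)(2d-3)}{6(d-1)}.$$
For $d=100$, Theorem 3 gives $\Lambda_\infty\le1.016\,\Lambda_K$ for every $\kappa$. On these systems the adaptive step removes the need to tune gradient descent, and it gains less than $2\%$ beyond that.

### 5.2 Normalized Rows: Acceleration for GraDS

For $n=1$, method (2) normalizes each row. One might suspect that this explains the gain in Theorem 1. In the next example the rows already have unit norm.

Fix $d\ge3$ and a centred Gaussian vector $Z\in\mathbb R^{d-1}$ whose coordinates are independent with positive, strictly decreasing variances. With probability $1-\varepsilon^5$, let
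$$a=(1,\varepsilon Z)/\|(1,\varepsilon Z)\|.$$
Otherwise let $a$ be uniform on the unit sphere.

**Proposition 5.** *For small $\varepsilon$ these rows satisfy Assumptions 1 and 2. As $\varepsilon\to0$,*

$$\kappa\asymp\varepsilon^{-2},\qquad \Lambda_1=O(1/\kappa),\qquad \Lambda_\infty\asymp1/\sqrt\kappa.$$

Every sufficiently large finite batch is therefore faster per iteration, by a factor of order at least $\sqrt\kappa$, than both a single row and the exact gradient from its worst start.

## 6 Conclusion

We computed the large-batch rate and step distribution of StoPS on consistent linear systems, and of GraDS when the rows are normalized. For elliptical rows, the known guarantee can be improved as far as the Chebyshev rate and, in this limit, no further.

The results count iterations, not samples. Theorem 2 lets $k\to\infty$ before $n\to\infty$ in a fixed dimension, and it gives no rate of convergence in $n$. It does not cover finitely supported rows or repeated extreme eigenvalues. We also leave open whether $\Lambda_n\le\Lambda_C$ for elliptical rows at every finite $n$ when $d\ge3$.

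# Supplementary Materials

## A Proofs

We set $x^\star=0$. Unless stated otherwise, constants $c,C>0$ may depend on the law of $a$, but not on $n$ or on the current point.

### A.1 The Chain of Directions

Write $\alpha(y)=y^\top Hy$. For an iterate $x\ne0$ and a batch of whitened rows $\omega_1,\dots,\omega_n$, put

$$u=\frac{H^{1/2}x}{\|H^{1/2}x\|},\qquad v=\frac1n\sum_i\langle\omega_i,u\rangle\omega_i,\qquad s=\langle u,v\rangle,\qquad \zeta=\frac vs-u\in u^\perp.$$

We call $\zeta$ the noise. The gradient $g$ is parallel to $H^{1/2}v$, and the next iterate $x^+$ is the projection of $x$ onto $g^\perp$. Substitution in (2) gives $1/\gamma=s\,\alpha(u+\zeta)$ and

$$u^+=T(u,\zeta):=\frac N{\|N\|},\qquad N=\alpha(u+\zeta)\,u-H(u+\zeta),\tag{5}$$

$$\ell:=\log\frac{\|x^+\|}{\|x\|}=\frac12\log\left(1-\frac{\langle u,v\rangle^2}{\alpha(v)\,u^\top H^{-1}u}\right).\tag{6}$$

Note that $u^+\perp v$. We write $Tu=T(u,0)$, and we identify $u$ with $-u$ when discussing laws.

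On a zigzag, $Tu_\theta=\pm u_{\theta+\pi/2}$. Without noise, $\ell=-R(w)$ there, because $u_\theta^\top H^{-1}u_\theta=\bar\alpha/(L\mu)$ and $\alpha\bar\alpha=w+L\mu$.

Let $P_n(r,r')$ be the infimum of $\mathbb P(\zeta\in\mathcal B)$ over all $u$ and all balls $\mathcal B\subset u^\perp$ of radius $r$ whose centre has norm at most $r'$. Let $\omega_\perp$ denote the projection of $\omega$ onto $u^\perp$.

**Lemma 6.**

*(a) For every $n$ and $u$, the line spanned by $v$ has a density, which is bounded below on each compact set of lines not orthogonal to $u$. Almost surely $x^+\neq0$, and the law of $\pm u^+$ is equivalent to the uniform law.*

*(b) $\mathbb E\ell^2\le Cn$.*

*(c) The event $\mathcal G=\{\|v-u\|\le n^{-2/5}\}$ fails with probability at most $Ce^{-cn^{1/5}}$. Uniformly in $u$,*

$$n\,\mathbb E[\zeta 1_{\mathcal G}]\to-\mathbb E[\langle\omega,u\rangle^3\omega_\perp],\qquad n\,\mathbb E[\zeta\zeta^\top1_{\mathcal G}]\to\mathbb E[\langle\omega,u\rangle^2\omega_\perp\omega_\perp^\top].$$

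*(d) Fix $K\ge1$. For large $n$, we have $P_n(K/\sqrt n,0)\ge1-C/K^2$. Also $P_n(r,r')\ge c_K(\sqrt n\,r)^{d-1}$ whenever $r+r'\le K/\sqrt n$.*

*Proof.* (a) It suffices to work under $P_0$ and to condition on the norms $\|z_i\|$. Then $v$ is a polynomial function of $n$ uniform directions. When they all equal $b$, the line of $v$ is that of $H^{-1/2}Sb$, provided this vector is not orthogonal to $u$. So the map from directions to lines is a submersion at these points, which gives the lower bound.

The critical points lie in the zero set of a nonzero analytic function on a connected product of spheres. This set is null, which gives absolute continuity.

The line of $x^+$ is the line orthogonal to $g$ in the plane of $x$ and $g$. This correspondence is a smooth involution on the lines neither parallel nor orthogonal to $x$, and the last claim follows.

(b) Scale so that $\|x\|=1$, and take a unit vector $y\perp x$. Then $1\ge e^\ell\ge|\langle g,y\rangle|/\|g\|$, and $n\langle g,y\rangle=\sum_i(a_i^\top x)(a_i^\top y)$.

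Under $P_0$, the first summand has the form $c'\varrho^2(c''+\cos\psi)$ with $c'\ge c$. Here $\varrho$ is the norm of a two-dimensional projection of $z_1$, and $\psi$ is an independent uniform angle. Since $\mathbb E\varrho^{-1}<\infty$, this summand falls in any interval of length $t$ with probability at most $C\sqrt t$. The same holds under the true law. Hence $\mathbb P(|\langle g,y\rangle|\le t)\le C\sqrt{nt}$. Together with $\mathbb E\|g\|\le C$, this gives $\mathbb E\ell^2\le C(1+\log^2n)$.

(c) The vector $\delta=v-u$ is an average of independent, centred, uniformly subexponential vectors. Bernstein's inequality gives the tail bound. On $\mathcal G$,

$$\zeta=\frac{\delta_\perp}{1+\langle\delta,u\rangle}=\delta_\perp-\langle\delta,u\rangle\delta_\perp+O(n^{-6/5}).$$

Now take expectations. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes $o(1/n)$ to the moments of $\delta$.

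(d) The first bound is Chebyshev's inequality for $\delta$. For the second, consider $\langle z,e_1\rangle z$ under $P_0$. Given $\|z\|$, it has a density on the sphere with diameter $[0,\|z\|^2e_1]$. Two independent copies almost surely have nonparallel tangent hyperplanes, so their sum has a density in $\mathbb R^d$. A convolution of bounded integrable functions is continuous, so the sum of four copies has density bounded below on some ball.

Under $P_0$, the law of $\langle\omega,u\rangle\omega$ is a linear image of that of $\langle z,e_1\rangle z$. The linear map and its inverse are bounded uniformly in $u$. Hence, under the true law, each group of four summands of $nv$ is a mixture that gives a fixed positive weight to the uniform law on a ball of fixed radius. We can therefore write

$$n\delta=\Xi+\sum_{i\le m}U_i,$$

where $m$ is binomial with mean at least $cn$, and the $U_i$ are independent, uniform on a fixed centred ball, and independent of $(\Xi,m)$. Since $\mathbb E\|\Xi\|^2\le\mathbb E\|n\delta\|^2\le Cn$, with probability at least $1/2$ we have $\|\Xi\|\le C\sqrt n$ and $m\ge cn$.

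The local limit theorem states that the densities of normalized sums of i.i.d. centred vectors with bounded density and finite covariance converge uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, §19). Applied to the $U_i$, it shows that $\sqrt n\,\delta$ has density at least $c_K$ on the ball of radius $2K+1$. Integrating over $|\sqrt n\langle\delta,u\rangle|\le1$ proves the claim. ∎

**Existence of $\Lambda_n$ and $\Pi_n$.** By (a), the update is almost surely continuous at each $u$. The chain is thus Feller on a compact space and has a stationary law $\nu_n$. Every transition law is equivalent to the uniform law, so $\nu_n$ is equivalent to it as well and is ergodic. Birkhoff's theorem, with (b), gives the limits in Definition 1 for almost every start. After one step, (a) extends them to every start. Explicitly,

$$\Lambda_n=-\int\mathbb E[\ell\mid u]\,d\nu_n(u),\tag{7}$$

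and $\Pi_n$ is the stationary law of $s\,\alpha(u+\zeta)$.

### A.2 Proof of Theorem 1

If $u=u_\theta$, then $v$ is parallel to $u_{\theta+\phi}$. By rotation invariance, the law of the signed angle $\phi$ does not depend on $\theta$. Since $u^+\perp v$, we have $\theta^+=\theta+\phi+\pi/2$ modulo $\pi$. Hence $\nu_n$ is uniform.

Computing $e^\ell=|\det(x,g)|/(\|x\|\|g\|)$ gives

$$e^\ell=\frac{\left|\frac\Delta2\sin(2\theta+\phi)+\frac{L+\mu}2\sin\phi\right|}{\sqrt{\alpha_{\theta+\phi}\,\bar\alpha_\theta}}.$$

By Jensen's formula, the mean of $\log|b+b'\sin t|$ over a period is
$$\log(|b'|/2)+\operatorname{arcosh}\max\{1,|b/b'|\}.$$
Since $\operatorname{arcosh}\frac{\kappa+1}{\kappa-1}=\Lambda_C$, the mean of $\log\alpha_\theta$ is $\log(\Delta/4)+\Lambda_C$. Applying the same formula to the numerator and using (7) proves the identity. The case $\phi=0$ also shows that

$$\frac2\pi\int_0^{\pi/2}R(w_\theta)\,d\theta=\Lambda_C.\tag{8}$$

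The arcosh term in the theorem is at most $\Lambda_C$, and it vanishes unless $\cos\phi<2\sqrt\kappa/(\kappa+1)$. The probability of this event tends to zero by Lemma 6(c).

For Gaussian rows, $\cos^2\phi$ has the law of $\chi_n^2/(\chi_n^2+\chi_1^2)$, with independent chi-square variables. This stochastically dominates $\chi_n^2/(\chi_n^2+\chi_2^2)$, whose distribution function is $t^{n/2}$. The last bound follows. ∎

### A.3 Confinement to the Stable Zigzags

Let $d\ge3$. For a unit vector $u$, define

$$Q=\Delta|u_1u_d|,\qquad \mathcal E=\sum_jW_ju_j^2,\qquad V=\sum_{i=1}^d(\lambda_i-\alpha(u))^2u_i^2.$$

When $\zeta=0$ we have $\|N\|^2=V$. The set of stable zigzags, with its endpoints, is

$$\mathcal A=\{\mathcal E=0,\ Q^2\ge w_\star\}.$$

**Lemma 7.** *Let $Q=Q(u)>0$ and $\eta=Q(T^2u)/Q(u)-1$.*

*(a) $Q(Tu)=(1+\mathcal E/V)\,Q$.*

*(b) $(T^2u)_j=M_ju_j$. If $\eta$ is below a positive constant, then*
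$$M_j=1-\frac{W_j+O(\eta)}{Q^2},$$
*uniformly in $u$.*

*(c) If a step from $u$ has noise of norm at most $r\le1$, it ends within $Cr/Q$ of $Tu$. Two such steps end within $Cr/Q^2$ of $T^2u$.*

*Proof.* Write $\alpha=\alpha(u)$ and $\bar\alpha=L+\mu-\alpha$. We use the identity

$$W(t)=W(\alpha)-(t-\alpha)(t-\bar\alpha).\tag{9}$$

Averaging it at $t=\lambda_i$ with weights $u_i^2$ gives $W(\alpha)=V+\mathcal E$, the identity behind the inequality of Bhatia and Davis (2000). Since $Q(Tu)=Q\,W(\alpha)/V$ by (5), this proves (a).

Multiplying (9) by $t-\alpha$ before averaging gives
$$\alpha(Tu)=\bar\alpha-\frac1V\sum_jW_j(\lambda_j-\alpha)u_j^2.$$
By (a), the ratio $\mathcal E/V$ is at most $\eta$ at both $u$ and $Tu$. In particular, $\alpha(Tu)=\bar\alpha+O(\eta)$. The formula $V=\sum_{i<l}(\lambda_i-\lambda_l)^2u_i^2u_l^2$ gives

$$Q^2\le V\le Q^2+C\mathcal E.$$

So for small $\eta$, each of $V(u)$, $V(Tu)$ and $W(\alpha)$ equals $Q^2(1+O(\eta))$. By (5) and (9),

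$$M_j=\frac{(\alpha-\lambda_j)(\alpha(Tu)-\lambda_j)}{\sqrt{V(u)V(Tu)}}=\frac{Q^2-W_j+O(\eta)}{Q^2},$$

which is (b).

Finally, $N$ is a polynomial in $(u,\zeta)$, and $\|N\|\ge Q$ at $\zeta=0$. Therefore
$$\|T(\tilde u,\zeta)-Tu\|\le C(\|\tilde u-u\|+\|\zeta\|)/Q(u).$$
Apply this twice, using $Q(Tu)\ge Q(u)$, to obtain (c). ∎

Thus $Q$ never decreases without noise. The next lemma bounds from below the chance that it increases while $Q^2<w_\star$.

**Lemma 8.** *Fix $0<q_1<\sqrt{w_\star}$. There are $c_1,C_1>0$ with the following property. Suppose that $Q(u^0)\ge q>0$, $0<r\le\frac12$, $m=\lceil C_1\log(1/r)\rceil$ and $mr\le c_1q^6$. Then*

$$\mathbb P\Big(Q(u^{2m})\ge\min\{q_1,(1+c_1)q\}\Big)\ge P_n(r,C_1r/q^3)\,P_n(r,0)^{2m}.$$

*Proof.* Choose $j$ with $W_j=2w_\star$, and choose $q_2\in(q_1,\sqrt{w_\star})$. By Lemma 7(b), there is $\beta>0$ such that

$$0<Q\le q_2\ \text{ and }\ \eta\le\beta\quad\Longrightarrow\quad|M_j|\ge1+2\beta.\tag{10}$$

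We choose a large constant $A$, then $C_1$ large, and then $c_1$ small. Note that $q\le\Delta/2$.

Consider the event that all $2m$ noises have norm at most $r$, with one exception. If $|u_j^0|<Ar/q^2$, the second noise must instead lie within $r$ of the point of norm $C_1r/q^3$ in the direction of the projection of $e_j$ onto $(u^1)^\perp$. This event has at least the stated probability. We work on it from now on.

In the exceptional case, $|u_j^1|\le CAr/q^3\le\frac12$. The second noise therefore has $\zeta_j\ge C_1r/(2q^3)-r$. Since
$$N_j=(\alpha(u^1+\zeta)-\lambda_j)u^1_j-\lambda_j\zeta_j$$
and $\|N\|\le C$, a large $C_1$ gives $|u_j^2|\ge Ar/q^2$. In either case, $|u_j|\ge Ar/q^2\ge r$ at time $0$ or at time $2$.

As long as $Q\ge q/2$ at even times, Lemma 7(c) bounds the sum of the errors $\|u^{2k+2}-T^2u^{2k}\|$ by
$$CC_1mr/q^5\le CC_1c_1q.$$
The function $Q$ is Lipschitz and does not decrease under $T$. By induction, $Q\ge q/2$ at all even times up to $2m$.

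Each double step without the exceptional noise has error at most $\beta Ar/q^2$, if $A$ is large. So once $|u_j|\ge Ar/q^2$, it grows by a factor $1+\beta$ per double step for as long as the hypotheses of (10) hold. Since $|u_j|\le1$, they must fail at some time $2k\le2m-2$, if $C_1$ is large. At that time,
$$Q(T^2u^{2k})\ge\min\{q_2,(1+\beta)Q(u^{2k})\}.$$
Hence $Q(u^{2m})\ge\min\{q_2,(1+\beta)q\}-CC_1c_1q$, which suffices for small $c_1$. ∎

**Lemma 9.** *For every open neighbourhood $\mathcal O$ of $\mathcal A$, we have $\nu_n(\mathcal O^c)=o(1/n)$.*

*Proof.* Fix $0<q_0<q_1<\sqrt{w_\star}$ and put $\mathcal S=\{Q\ge q_0\}$. Constants may now depend on $q_0$ and $q_1$, and $n$ is large.

*Step 1: entering $\mathcal S$.* For every $u$, each coordinate $N_i$ is a nonzero polynomial in $\zeta\in u^\perp$. Indeed, its quadratic part is $u_i\alpha(\zeta)$, and if $u_i=0$ then $N_i=-\lambda_i\zeta_i$ with $e_i\in u^\perp$. By compactness, the maximum of $|N_1N_d|$ over $\|\zeta\|\le1$ is at least $c$ for all $u$.

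This polynomial has degree at most four, so its maximum over $\|\zeta\|\le n^{-1/2}$ is at least $cn^{-2}$. By Lipschitz continuity, it remains at least $cn^{-2}$ on a ball of radius $cn^{-2}$. Lemma 6(d) shows that $Q(u^1)\ge cn^{-2}$ with probability at least $n^{-C}$.

Now apply Lemma 8 a total of $O(\log n)$ times with $r=n^{-13}$. Each application succeeds with probability at least $e^{-C\log^2n}$. From any start, the chain is therefore in $\mathcal S$ at a fixed time $O(\log^2n)$ with probability at least $e^{-C\log^3n}$.

*Step 2: ending in $\mathcal S$ again.* Let $u^0\in\mathcal S$ and $\frac12n^{1/3}\le t\le n^{1/3}$. We claim that
$$\mathbb P(u^t\notin\mathcal S)\le e^{-cn^{1/5}}.$$
Outside an event of such probability, all $t$ noises have norm at most $2n^{-2/5}$. By Lemma 7, $Q$ then stays above $q_0/2$, and all its decreases sum to $O(n^{-1/15})$.

Cut the time interval into blocks of length $2m$, with $r=K/\sqrt n$ in Lemma 8. Take $K$ so large that $P_n(r,0)^{2m}\ge n^{-1/12}$. Call a block successful if it starts with $Q<q_0/2$, or if the conclusion of Lemma 8 holds with $q$ equal to its initial value of $Q$.

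Each block is successful with conditional probability at least $cn^{-1/12}$, and there are at least $cn^{1/3}/\log n$ blocks. So any fixed number of successes occurs, except with probability $e^{-cn^{1/5}}$. When the noises are small, each success either ends with $Q\ge q_1$ or raises $Q$ by at least $c_1q_0/2$. Since $Q$ is bounded, it reaches $q_1$. It then ends above $q_1-O(n^{-1/15})\ge q_0$, which proves the claim.

*Step 3: balancing the two flows.* Take $t=\lfloor n^{1/3}\rfloor$. In the stationary chain,
$$\mathbb P(u^0\notin\mathcal S,\ u^t\in\mathcal S)=\mathbb P(u^0\in\mathcal S,\ u^t\notin\mathcal S).$$
By Steps 1 and 2, the left side is at least $\frac12e^{-C\log^3n}\nu_n(\mathcal S^c)$. By Step 2, the right side is at most $e^{-cn^{1/5}}$. Hence

$$\nu_n(Q<q_0)=o(1/n)\qquad\text{for every }q_0<\sqrt{w_\star}.\tag{11}$$

*Step 4: the intermediate coordinates.* Suppose that $\nu_n(\mathcal O^c)\ge c/n$ along a subsequence. Fix an integer $l$. By (11) and Lemma 6(c), for some large $n$ there is a trajectory $u^{-l},\dots,u^0$ with $u^0\notin\mathcal O$, with all noises of norm at most $1/l$, and with $Q^2\ge w_\star-1/l$ throughout.

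Let $l\to\infty$ along a diagonal subsequence. We obtain an exact orbit $(u^k)_{k\le0}$ of $T$ with $Q^2\ge w_\star$ and $\mathcal E(u^0)>0$.

Along this orbit, $Q$ is monotone and bounded away from zero. Hence $\sum_k\eta(u^{-2k})<\infty$ and $\mathcal E(u^{-2k})\to0$. Since $0<W_j/Q^2\le2$, Lemma 7(b) gives $|M_j|\le1+C\eta$ at all sufficiently early times. The products of the multipliers are therefore bounded, and $|u_j^0|\le C|u_j^{-2k}|\to0$ for every $j$. This contradicts $\mathcal E(u^0)>0$. ∎

### A.4 Proof of Theorem 2

Pass to a subsequence along which $\nu_n\to\nu$ weakly. By Lemma 9, $\nu$ is supported on $\mathcal A$. Near $\mathcal A$, define $\theta$ modulo $\pi$ by $\tan\theta=u_1/u_d$. In this coordinate, $\mathcal A$ consists of the closures of $I$ and $I+\pi/2$.

*Step 1: a stationarity identity.* Let $\Phi$ be bounded, even, and smooth near $\mathcal A$. Taylor's formula and Lemma 6(c) give, uniformly near $\mathcal A$,

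$$\mathbb E[\Phi(u^+)\mid u]=\Phi(Tu)+\tfrac1n\mathcal D\Phi(u)+o(1/n).$$

Here the continuous function $\mathcal D\Phi$ is obtained from the linear and quadratic Taylor terms of $\zeta\mapsto\Phi(T(u,\zeta))$, by replacing $\zeta$ and $\zeta\zeta^\top$ with the two limits in Lemma 6(c). By stationarity and Lemma 9,

$$n\int(\Phi-\Phi\circ T)\,d\nu_n\ \to\ \int\mathcal D\Phi\,d\nu.\tag{12}$$

In particular, $\nu$ is invariant under $T$, that is, under $\theta\mapsto\theta+\pi/2$.

For $\Phi=Q^2$, Lemma 7(a) gives $\Phi\circ T-\Phi\ge c\mathcal E$ near $\mathcal A$. So (12) and Lemma 9 yield

$$\int\mathcal E\,d\nu_n=O(1/n),\qquad\int\mathcal E^2\,d\nu_n=o(1/n).\tag{13}$$

The second estimate follows from the first because $\nu_n(\mathcal E\ge\epsilon)=o(1/n)$ for every $\epsilon>0$.

*Step 2: expansions.* In the rest of this proof, $\alpha$ without an argument means $\alpha_\theta$. If $\zeta_1=\zeta_d=0$, then (5) gives
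$$\tan\theta^+=\frac{\tilde\alpha-L}{\tilde\alpha-\mu}\tan\theta,\qquad\tilde\alpha=\alpha(u+\zeta).$$
Differentiating in $\tilde\alpha$ at $\alpha$, and using $\alpha'=\Delta\sin2\theta$, we obtain

$$\theta^+=\theta+\frac\pi2+\frac2{\alpha'}(\tilde\alpha-\alpha)+O\big((\tilde\alpha-\alpha)^2\big).$$

Without noise, $\tilde\alpha-\alpha=\sum_j(\lambda_j-\alpha)u_j^2$. Hence, up to $O(\mathcal E^2)$,

$$\theta(Tu)=\theta+\frac\pi2+\frac2{\alpha'}\sum_j(\lambda_j-\alpha)u_j^2,\qquad(Tu)_j^2=\frac{(\lambda_j-\alpha)^2}{w}u_j^2.\tag{14}$$

Next let $u=u_\theta\in\mathcal A$, and write $\zeta=t\,u_{\theta+\pi/2}+\sum_j\zeta_je_j$. Both $\theta^+$ and the squares $(u_j^+)^2$ are even in each $\zeta_j$. If all $\zeta_j$ vanish, then $u^+\perp v$ gives $\theta^+=\theta+\pi/2+\arctan t$. If $t=0$, then $\tilde\alpha-\alpha=\sum_j\lambda_j\zeta_j^2$. Also $N_j=-\lambda_j\zeta_j$. Hence, up to $O(\|\zeta\|^3)$,

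$$\theta^+=\theta+\frac\pi2+t+\frac2{\alpha'}\sum_j\lambda_j\zeta_j^2,\qquad(u_j^+)^2=\frac{\lambda_j^2}{w}\zeta_j^2.\tag{15}$$

In forming $\mathcal D\Phi$, the quantities $t$, $t^2$ and $\zeta_j^2$ are replaced by $-\mathbb E[X^3Y]$, $D$ and $\sigma_j$. We will also use (9) in the form

$$(\lambda_j-\alpha)(\lambda_j-\bar\alpha)=w-W_j.\tag{16}$$

*Step 3: no mass at the endpoints.* Take $j$ with $W_j=2w_\star$. Let $\chi$ be smooth and $\pi/2$-periodic with values in $[0,1]$. Let it equal one at the endpoints of $I$ and vanish at distance more than $\epsilon$ from their translates. Put

$$\Phi=\chi(\theta)\big(w+(\lambda_j-\alpha)^2\big)u_j^2.$$

By (14) and (16),
$$\Phi-\Phi\circ T=\chi\,\frac{W_j(2w-W_j)}{w}\,u_j^2+O(\mathcal E^2).$$
On the support of $\chi$ we have $2w-W_j=O(\epsilon)$. By (13), the limit in (12) is therefore $O(\epsilon)$. On the other hand, (15) gives $\mathcal D\Phi\ge\chi\lambda_j^2\sigma_j\ge c\chi$ on $\mathcal A$. Letting $\epsilon\to0$ shows that the endpoints carry no mass.

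*Step 4: the interior.* Let $\varphi\in C_c^\infty(I)$. The closure of $I$ lies inside $(0,\pi/2)$, so there is a smooth $\pi/2$-periodic function $G$ with $G'=\varphi$ on a neighbourhood of that closure. Put

$$\Phi=G(\theta)+\sum_j\psi_j(\theta)u_j^2,\qquad\psi_j=\frac{2G'}{\alpha'}\cdot\frac{w(\lambda_j-\alpha)}{2w-W_j},$$

with $\psi_j=0$ where $G'=0$. This is smooth near $\mathcal A$, since $G'$ vanishes near the endpoints.

The shift by $\pi/2$ preserves $G'$ and $w$ and reverses the sign of $\alpha'$. By (14) and (16), the coefficient of $u_j^2$ in $\Phi\circ T-\Phi$ is

$$\frac{2G'}{\alpha'}(\lambda_j-\alpha)\left[1-\frac{w-W_j}{2w-W_j}-\frac w{2w-W_j}\right]=0.$$

So $\Phi\circ T-\Phi=O(\mathcal E^2)$, and (12) and (13) give $\int\mathcal D\Phi\,d\nu=0$. By (15),

$$\mathcal D\Phi=\frac12DG''-\mathbb E[X^3Y]\,G'+\frac{2G'}{\alpha'}\sum_j\sigma_j\left[\lambda_j-\frac{\lambda_j^2(\lambda_j-\bar\alpha)}{2w-W_j}\right].$$

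Since $\nu$ is shift invariant, we may add to this expression its shift by $\pi/2$. The shift sends $(X,Y)$ to $(Y,-X)$. Also $X'=Y$ and $Y'=-X$, so $D'=2\mathbb E[XY^3-X^3Y]$. We obtain

$$\int_I\left[D\varphi'+\left(\tfrac12D'+B\right)\varphi\right]d\nu=0\qquad\text{for all }\varphi\in C_c^\infty(I).$$

Thus $(D\nu)'=(\frac12D'+B)\nu$ on $I$ in the sense of distributions. The coefficients are smooth and $D>0$, so $\nu$ restricted to $I$ is a constant multiple of (3). By Step 3 and shift invariance, this restriction has mass $1/2$. Hence (3) is integrable and $\nu$ is uniquely determined. The whole sequence $\nu_n$ therefore converges to $\nu$.

*Step 5: conclusion.* Since $s\to1$ and $\zeta\to0$ in probability, we have $\Pi_n\to\Pi_\infty$. By Lemma 6(b), Lemma 6(c) and Cauchy–Schwarz, $\mathbb E[\ell\mid u]$ converges uniformly near $\mathcal A$ to its noiseless value. That value is continuous and equals $-R(w)$ on $\mathcal A$. The rest of the sphere contributes $O(\sqrt n)\cdot o(1/n)$ to (7). Hence $\Lambda_n\to\Lambda_\infty$.

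For elliptical rows, $D$ and all the $\sigma_j$ equal the same constant. Using $w'=(\bar\alpha-\alpha)\alpha'$ and $(\alpha')^2=4w$, we find

$$\frac BD=\sum_j\frac{\lambda_j^2\,w'}{2w(2w-W_j)}=\frac d{d\theta}\sum_j\frac{\lambda_j^2}{2W_j}\log\left(1-\frac{W_j}{2w}\right).$$

Since $d\theta=d\alpha/(2\sqrt w)$ on $I$, formula (4) follows. ∎

### A.5 Proof of Theorem 3

All constants in this proof are absolute. Put $\tau=\cot2\theta$, which is standard Cauchy when $\theta$ is uniform. Let $\epsilon_j=2W_j/\Delta^2\le\frac12$ and $\beta=4L\mu/\Delta^2$. Then
$$R=\tfrac12\log\big(1+\beta(1+\tau^2)\big),\qquad\Lambda_K=\tfrac12\log(1+\beta).$$
Under $p$, the density of $\tau$ is proportional to $h(\tau)/(1+\tau^2)$, where

$$h(\tau)=\prod_j\left(1-\frac{\epsilon_j\tau^2}{1-\epsilon_j}\right)_+^{\lambda_j^2/(\Delta^2\epsilon_j)}.$$

*Part 1.* We have $R>\Lambda_K$ for $\tau\ne0$. Moreover, $R$ is strictly increasing in $\tau^2$, while $h$ is nonincreasing and nonconstant. Their covariance under the Cauchy law is therefore negative, and (8) gives $\Lambda_\infty<\Lambda_C$.

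*Part 2.* On the support of $h$, the derivative of $\log h$ in $\tau^2$ is at most $-F^2/\Delta^2$. The density of $\tau$ is thus $e^{-F^2\tau^2/\Delta^2}$ times a nonincreasing function of $\tau^2$. The same covariance argument gives $\mathbb E\tau^2\le\Delta^2/(2F^2)$. Concavity of the logarithm gives $R\le(1+\tau^2)\Lambda_K$, and the claim follows.

*Part 3.* For $\kappa\ge2$ we have $\Delta\asymp L$, $\beta\asymp\Lambda_K\asymp1/\kappa$ and $\Lambda_C\asymp1/\sqrt\kappa$. Put
$$\delta^2=\max_j\epsilon_j+F^2/\Delta^2.$$
If $\delta\ge1$, then $F^2\ge\Delta^2/2$, and Parts 1 and 2 give $\Lambda_\infty\asymp\mu/L$, as required.

Suppose $\delta<1$. On the support of $h$ we have $\tau^2\max_j\epsilon_j\le1$, so $h\le e^{1-\delta^2\tau^2}$. For $|\tau|\le1/(2\delta)$, the inequality $\log(1-y)\ge-2y$ on $[0,\frac12]$ gives $h\ge e^{-1}$. The normalizing constant is therefore of order one.

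Now $R/(1+\tau^2)\le C/\kappa$ everywhere, and $R/(1+\tau^2)\ge c/\kappa$ for $|\tau|\le\sqrt\kappa$. Together with Part 1, these bounds give

$$\Lambda_\infty\asymp\min\left\{\frac1{\kappa\delta},\frac1{\sqrt\kappa}\right\}\asymp\frac\mu{\sqrt{\max_jW_j+F^2+L\mu}}.$$

Since $W_j+\lambda_j^2+L\mu=(L+\mu)\lambda_j$, the expression under the root has order $L\lambda_2+F^2$. It is $O(L^2)$ because $\delta<1$. ∎

### A.6 Proof of Theorem 4

Constants here depend only on $n$ and the law of $\omega$. Let $\hat v=v/\|v\|$. By Lemma 6(a) and rotation invariance, the line of $\hat v$ has density at least $c$ on
$$\mathcal U=\{|\langle u,\hat v\rangle|\ge\tfrac14\}.$$

For every $u$, the set $\mathcal U\cap\{|\hat v_1|\ge\frac12\}$ contains a cap of fixed radius around the bisector of $u$ and the nearer of $\pm e_1$. Since $u^+\perp v$, we get $|u_1^+|\le\sqrt3/2$ with probability at least $c$.

If $|u_1|\le\sqrt3/2$, then $\mathcal U$ contains a cap of radius $\frac14$ centred on the equator $\{\hat v_1=0\}$. So with probability at least $c\sqrt{\lambda_2/L}$, we have $\hat v\in\mathcal U$ and $L\hat v_1^2\le\lambda_2$. On this event, (6) gives
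$$1-e^{2\ell}\ge\frac{\mu}{32\lambda_2}.$$

The error never increases. Two steps therefore reduce its expected square by a fraction at least $c\mu/\sqrt{L\lambda_2}$, and iterating proves the theorem. ∎

### A.7 Proof of Proposition 5

Constants here depend only on the law of $Z$. The density of $a$ on the sphere is bounded above, and the uniform component bounds it below. By symmetry, $H$ is diagonal. As $\varepsilon\to0$, we have $L\to1$ and $\lambda_{i+1}\sim\varepsilon^2\operatorname{Var}Z_i$. So both assumptions hold, $\kappa\asymp\varepsilon^{-2}$, and
$$I=(\theta_\star,\tfrac\pi2-\theta_\star)\quad\text{with}\quad\theta_\star\asymp\varepsilon.$$

The fourth moments of $\omega$ converge to those of $(1,\tilde Z)$, where $\tilde Z$ is standard Gaussian. The uniform component contributes only $O(\varepsilon^5\varepsilon^{-4})$ to them. Hence $D\asymp1$ and $\sigma_j=O(1)$, uniformly in $\theta$.

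Let $y=\min\{\theta,\pi/2-\theta\}$. On $I$ we have

$$\alpha'\asymp y,\qquad2w-W_j\ge2(w-w_\star)\ge c\,y(y-\theta_\star),\qquad R(w)\asymp\varepsilon^2/y^2.$$

Therefore

$$|B|\le\frac{C\varepsilon^2}y+\frac{C\varepsilon^4}{y^2(y-\theta_\star)}\le\frac{C\varepsilon^2}{y-\theta_\star}.$$

By (3), the density $p$ lies between $c(y-\theta_\star)^{C\varepsilon^2}$ and $C(y-\theta_\star)^{-C\varepsilon^2}$. We integrate these bounds against $\varepsilon^2/y^2$ over $y>\theta_\star$. Since $\varepsilon^{\pm C\varepsilon^2}\to1$, the result is $\Lambda_\infty\asymp\varepsilon$.

For $n=1$, each iterate is orthogonal to the row used in the previous step. Hence $e^\ell\ge|\langle a,a'\rangle|$, where $a$ and $a'$ are consecutive rows. If both come from the Gaussian component, then

$$\log|\langle a,a'\rangle|\ge\log\left|1+\varepsilon^2\langle Z,Z'\rangle\right|-\tfrac{\varepsilon^2}2\left(\|Z\|^2+\|Z'\|^2\right).$$

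For a standard normal $\xi$ and any $t>0$, splitting at $|t\xi|=\frac12$ shows that $\mathbb E\log|1+t\xi|\ge-Ct$. Conditioning on $Z'$, we see that the right side above has mean at least $-C\varepsilon^2$.

If either row comes from the uniform component, the mean of $\log|\langle a,a'\rangle|$ is a finite constant, and this case has probability at most $2\varepsilon^5$. Thus $\Lambda_1\le C\varepsilon^2$. ∎
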